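# The residual entropy of the K-sat problem with many clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we determine the entropy of random $K$-SAT, up to factors depending only on $K\ge2$, at every finite clause density $\alpha\ge1$ and every temperature $T>0$. When the number of variables goes to infinity first, the entropy per variable is of order $\min\{1,(1+T^2)/\alpha\}$. The quadratic law proposed by Leuzzi and Parisi for infinite connectivity therefore holds in the formula itself down to temperatures of order one, where it saturates. The entropy that remains as $T\to0$ is of order $1/\alpha$. No assumption is made on the pattern of replica symmetry breaking.

## 1 Introduction

Leuzzi and Parisi [1] studied random 3-SAT in the limit where the clause density $\alpha$ diverges at fixed reduced temperature $\tau=T/\sqrt\alpha$. Their approximate solutions have a negative entropy at small $\tau$. They argued that the true entropy is proportional to $\tau^2$, as predicted for the Sherrington–Kirkpatrick model [2], and they used this law to extrapolate the free energy to $\tau=0$.

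Their limit describes temperatures much larger than the cost of one violated clause. An actual formula has integer energies, and its entropy cannot vanish at $T=0$, if only because some variables occur in no clause. This accounts for an entropy of order $e^{-K\alpha}$. A variable feels a field of size $\sqrt\alpha$, which suggests instead that a fraction $\alpha^{-1/2}$ of the variables is free. We ask how far down the quadratic law holds at finite $\alpha$, and how much entropy is left below that point. Neither guess turns out to be correct.

Let $\sigma\in\{-1,1\}^N$. We identify a literal with the indicator that it is false, and we call a product of literals a *monomial*. A random monomial has independent uniform literals. The formula consists of a Poisson number, with mean $\alpha N$, of independent random monomials $V_a$ of length $K$, and $H=\sum_aV_a$ counts the violated clauses. Let $S_N(T,\alpha)$ be the expected Shannon entropy, divided by $N$, of the measure proportional to $e^{-H/T}$.

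**Theorem.** *For every $K\ge2$ there are $c,C>0$ such that, for all $\alpha\ge1$ and $T>0$,*

$$c\min\Big\{1,\frac{1+T^2}{\alpha}\Big\}\le\liminf_{N\to\infty}S_N(T,\alpha)\le\limsup_{N\to\infty}S_N(T,\alpha)\le C\min\Big\{1,\frac{1+T^2}{\alpha}\Big\}.\tag1$$

There are three consequences.

- The constants do not depend on $T$. The zero temperature entropy, with $T\to0$ taken after $N\to\infty$, is therefore of order $1/\alpha$.
- Let $\mathcal N_\delta$ count the assignments with $H\le\min H+\delta N$. For $\delta\ge0$ we have $\mathbb E\log\mathcal N_\delta\le N(S_N(1,\alpha)+\delta)$. For $\delta>0$ and $T<\delta/\log2$, the Gibbs measure is concentrated on these assignments. Hence, for $0<\delta\le1/\alpha$ and large $N$, $\mathbb E\log\mathcal N_\delta$ is of order $N/\alpha$. The upper bound also holds for $\delta=0$.
- Integrate (1) in $T$. For $\tau\le1$, the ground state energy exceeds the free energy per variable by an amount of order $\sqrt\alpha\,(\tau^3+\tau/\alpha)$. At finite $\alpha$ the cubic extrapolation of [1] thus acquires a linear term.

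Panchenko [3] proved the ground state formula of [1] with an error $O(\alpha^{1/3})$. The effect studied here changes the free energy by only $O(1/\alpha)$ when $T\le1$. The Mézard–Parisi variational formula is now known at finite $\alpha$ [4,5], including at zero temperature [6], but to our knowledge no estimate like (1) has been extracted from it. The closest evidence is numerical. For the $\pm J$ spin glass on regular graphs, Boettcher [7] found a ground state entropy inversely proportional to the degree when the degree is even, and a much smaller one when it is odd.

Our proof works at finite $N$. A small perturbation lets us observe the system at every intermediate inverse temperature $y$, and we show that a fraction of order $1/(\alpha y^2)$ of the variables can be flipped at cost $1/y$. The perturbation is a multiscale measure in the sense of [8], and its decorrelation estimate comes from stochastic localization [9]. The counting argument of Lemma 4 uses many replicas as in [10], and is an entropy inequality of the kind found in [11]. We rely heavily on the independence of the clauses containing a variable and those containing its negation. This independence also enters Carenini's proof of the satisfiability conjecture, as described in [6].

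## 2 The Multiscale Formalism

We fix $\alpha$ and $\beta=1/T$. The constants $c,C$ depend only on $K$, and $o(1)$ refers to $N\to\infty$.

### 2.1 The perturbed measure

Let $n=\lfloor\sqrt N\rfloor$ and $\varepsilon=N^{-1/4}$. Draw independent random monomials $\phi_1,\dots,\phi_n$, called *probes*, with lengths uniform in $\{1,\dots,K\}$. Given a function $U(\sigma)$, equal to $-H$ unless stated otherwise, solve the Parisi equation on $[0,\beta]\times\mathbb R^n$:

$$\partial_yX+\frac\varepsilon2\big(\Delta X+y|\nabla X|^2\big)=0,\qquad X(\beta,z)=\frac1\beta\log\sum_\sigma e^{\beta(U+z\cdot\phi)(\sigma)}.\tag2$$

We call $y$ the *level*. Under the reference law, $z_y$ is a Brownian motion of variance $\varepsilon$ per unit time, started at a standard Gaussian point. Put $X_y=X(y,z_y)$. Keeping the laws of the formula and of the probes, we give $(z,\sigma)$ the density

$$\exp\Big(\beta(U+z_\beta\cdot\phi)(\sigma)-\int_0^\beta X_s\,ds\Big).\tag3$$

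Let $\mathcal F_y$ be generated by the formula, the probes and the path up to level $y$. By the Itô and Girsanov formulas, (3) is a probability density, $z$ has drift $\varepsilon y\nabla X$, and the density on $\mathcal F_y$ is

$$e^{yX_y}\mathcal K_y,\qquad \mathcal K_y=\exp\Big(-\int_0^yX_s\,ds\Big).\tag4$$

The symbols $\mathbb P,\mathbb E$ refer to this law, and $\nu_y$ is the conditional law of $\sigma$ given $\mathcal F_y$. When $U$ is replaced by $U+f$ we write $X_y[f]$ and $\nu_y^f$, evaluated on the same path. We allow $f$ to pin a spin.

The map $f\mapsto X_y[f]$ is increasing and commutes with adding constants. Hence an $f$ of oscillation at most one multiplies (4) by a factor in $[e^{-y},e^y]$, and (3) by a factor in $[e^{-\beta},e^\beta]$. In particular, bounded perturbations do not affect convergence in probability.

Linearizing (2) shows that the derivative of $X_y$ in the direction $f$ is the martingale $\nu_y(f)$. Differentiating (3) then gives the second derivative

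$$Q_y(f,g)=y\,\mathrm{Cov}_{\nu_y}(f,g)+\int_y^\beta\mathbb E\big[\mathrm{Cov}_{\nu_s}(f,g)\mid\mathcal F_y\big]ds.\tag5$$

Define $Z^f(A)=e^{y(X_y[f]-X_y)}\nu_y^f(A)$. By (3) and (4), this equals $e^{-yX_y}$ times the conditional reference expectation of $\sum_{\sigma\in A}\exp(\beta(U+f+z_\beta\cdot\phi)(\sigma)-\int_y^\beta X_s[f]ds)$. We obtain the comparison rule

$$f\ge g\text{ everywhere and }f=g\text{ on }A\quad\Longrightarrow\quad Z^f(A)\le Z^g(A).\tag6$$

The measure $\nu_\beta$ is the Gibbs measure of $H-z_\beta\cdot\phi$, and $\mathbb E\|z_\beta\cdot\phi\|_\infty=o(N)$. Let $\tilde S$ be its expected entropy per variable. Since $T\log\sum e^{-H/T}$ is convex in $T$, with the entropy as its derivative,

$$S_N(T/2,\alpha)-o(1)\le\tilde S\le S_N(2T,\alpha)+o(1).$$

It therefore suffices to prove (1) for $\tilde S$. By monotonicity of $S_N$ in $T$, the lower bound is needed only for $T\le\sqrt\alpha$.

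For a variable $i$ at level $y$, let $X_i^\pm$ be the value of $X_y$ with $\sigma_i$ pinned to $\pm1$. Define

$$x_i=X_i^+-X_i^-,\qquad q_i^\pm=e^{y(X_i^\pm-X_y)},\qquad p_i(h)=\nu_y^{h\sigma_i/2}(\sigma_i=1),$$

$$v_i=p_i(0)(1-p_i(0)),\qquad r_i=p_i(1)-p_i(-1).$$

We call $x_i$ the *gap* and write $\hat\sigma_i$ for its sign. Rule (6) gives

$$\nu_y(\sigma_i=\pm1)\le q_i^\pm\le1,\qquad \nu_y^f(\sigma_i\ne\hat\sigma_i)\le e^{-y(|x_i|-\operatorname{osc}f)}.\tag7$$

If $i$ is in no probe, then also $v_i\ge\frac14e^{-\beta\deg i}$. Writing $\operatorname{Av}$ for the average over the variables, we put

$$\rho_y=\operatorname{Av}e^{-y|x_i|},\qquad R_y=\operatorname{Av}v_i,\qquad \chi_y=\operatorname{Av}r_i,\qquad g_y=\alpha y^2\rho_y.$$

The main task is to bound $g_y$ above and below by constants.

### 2.2 Factorization

A random monomial of length at most $K$ is *fresh* if it is independent of everything drawn so far.

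**Lemma 1.** *Let $U,f$ be independent of the probes, with $\|f\|_\infty$ tight, and let $\psi$ be fresh. Uniformly for bounded $\theta$, the quantities*

$$X_y[f+\theta\psi]-X_y[f]-X_y[\theta\psi]+X_y,\qquad \nu_y^{f+\theta\psi}(\psi)-\nu_y^{\theta\psi}(\psi),\qquad \mathrm{Cov}_{\nu_y^{tf+\theta\psi}}(f,\psi)\quad(|t|\le1)$$

*tend to zero in measure with respect to $dy\otimes\mathbb P$.*

*Proof.* We may assume $\|f\|_\infty\le L$. Consider $U+tf$ with $n+1$ probes, the last one being $\psi$. The bounded martingale $\nu_y(f)$ has diffusion coefficients $\sqrt\varepsilon\,Q_y(f,\phi_l)$. By exchangeability of the probes,

$$\mathbb E\int Q_y(f,\psi)^2dy\le L^2/(\varepsilon n).$$

In the same way, the matrix $Q_y(\phi_k,\phi_l)$ satisfies $\mathbb E\int\|Q_y\|_{HS}^2dy\le(n+1)/\varepsilon$. By (5), the covariance matrix of the probes has operator norm at most $\|Q_y\|_{HS}/y$. Therefore $y\sum_l\mathrm{Cov}(f,\phi_l)^2\le L^2\|Q_y\|_{HS}$, and

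$$\mathbb E\int y\,\mathrm{Cov}(f,\psi)^2dy=O\big((\varepsilon n)^{-1/2}\big).$$

Now freeze the last coordinate of $z$ at its Gaussian initial value $\theta$. The terms dropped from (2) are $O(\varepsilon)$, and this coordinate moves by $O(\sqrt\varepsilon)$. So (3) changes by a factor $1+o(1)$, and the covariances and (5) change by $o(1)$.

Thus $Q_y(f,\psi)$ and $\mathrm{Cov}(f,\psi)$ tend to zero for the perturbation $tf+\theta\psi$, on average over $\theta$. By (3) and (5) they are Lipschitz in $(t,\theta)$, uniformly in $N$, so the convergence is locally uniform. Integrating $Q_y(f,\psi)$ gives the first two assertions. ∎

By induction, for finitely many fresh monomials and a perturbation linear in them, $X_y$ is asymptotically additive and the monomials are asymptotically independent. In particular $N^{-2}\sum_{i,j}\mathrm{Cov}_{\nu_y}(\sigma_i,\sigma_j)^2\to0$. The lemma also covers pinning a fresh variable: since its degree is tight, the limit $\theta\to-\infty$ is uniform.

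We use Lemma 1 countably many times. From any sequence of values of $N$ we can therefore extract a subsequence along which all these statements hold for almost every level. We fix such a subsequence and use only these levels, except for the endpoint $\beta$.

Write $A\preceq B$ if $(A-B)_+\to0$ in probability. Chebyshev's inequality and (7) give

$$\operatorname{Av}\mathbf 1(\sigma_i\ne\hat\sigma_i)\preceq\rho_y.\tag8$$

Call a bounded function of the formula, the probes and the path *macroscopic* if it is invariant under relabeling the variables and changes by $o(1)$ in probability when the clauses containing variable 1 are deleted. By Lemma 1, averages such as $\rho_y,R_y,\chi_y$ are macroscopic, and they are also stable under adding a fresh clause. The same is true of their continuous functions.

To prove $A\preceq B$ for macroscopic $A,B$, it suffices to show $\mathbb E[\Phi(A-B)]\le o(1)$ for the *weight* $\Phi=(A-B)_+$. Inside this expectation we may replace an average over variables by its term $i=1$, and evaluate $\Phi$ with the clauses of variable 1 deleted. We use this device throughout.

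## 3 The Cavity Inequalities

From now on all levels lie below $y_*=\min\{\beta,1/2\}$, unless stated otherwise.

### 3.1 Adding a variable

With probability $1-o(1)$, variable 1 is in no probe and occurs at most once in each clause. We condition on this event. Deleting the clauses of variable 1 gives the *cavity system*.

For $\sigma_1=\pm1$, these clauses reduce to a list $V_\pm$ of monomials of length $K-1$. Under the reference law, $V_+$ and $V_-$ are independent Poisson processes with the same uniform intensity $\mu$, of total mass $(1+o(1))K\alpha/2$. We also write $V_\pm(\sigma)$ for the sum of the monomials in the list.

Let $Y_y(w)=X_y[-w]-X_y\in[-1,0]$, computed in the cavity system. Lemma 1 gives

$$x_1=\sum_{w\in V_+}Y_y(w)-\sum_{w\in V_-}Y_y(w)+o(1).\tag9$$

Since $Y_y(w)=-\int_0^1\nu_y^{-\theta w}(w)d\theta$, it follows from (7) that, in the cavity system,

$$|Y_y(w)+w(\hat\sigma)|\le C\,s(w),\qquad s(w)=\sum_{j\in w}e^{-y|x_j|}.\tag{10}$$

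**Lemma 2.** *Reweight the Poisson law of $(V_+,V_-)$ by a positive function that changes by a factor in $[e^{-\lambda},e^\lambda]$ when a point is added, where $\lambda\le1$. The new law lies stochastically between the Poisson laws of intensities $e^{-\lambda}\mu$ and $e^{\lambda}\mu$. Moreover, if $|u|\le1$ and $\Sigma_u=\sum_{V_+}u-\sum_{V_-}u$, then under the new law*

$$\mathbb E\,e^{-\lambda|\Sigma_u|}\ge c\,e^{-C\lambda^2\mu(|u|)}.$$

*Proof.* The first statement is the comparison theorem for point processes with bounded conditional intensity [12]. For the second, the Mecke formula gives $\mathbb E\Sigma_u^2\le C\lambda\mu(|u|)\,\mathbb E|\Sigma_u|+C\mu(u^2)$, because the two lists have the same intensity. Hence $\lambda\mathbb E|\Sigma_u|\le C+C\lambda^2\mu(|u|)$, and Jensen's inequality concludes. ∎

Given the cavity system and the path up to level $y$, the lemma applies to the density (4) with $\lambda=y$. It applies with $\lambda=2y$ if we also multiply by $e^{-y|x_1|}$.

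**Lemma 3.** *Let $\Phi\ge0$ be a bounded function of the cavity system and of the path up to level $y$. Let $\Psi(V)\ge0$ be a bounded function of these data and of one list, and put $\Theta=\Phi\,\Psi(V_+)\Psi(V_-)$. For $0<\ell\le1/y$,*

$$\mathbb E\big[\Theta e^{-3y|x_1|/4}\big]\le\frac C{y\ell}\,\mathbb E\big[\Theta;\,|x_1|\le\ell\big].\tag{11}$$

*Furthermore,*

$$\rho_y\preceq C(R_y+\chi_y/y).\tag{12}$$

*Proof.* A symmetric kernel is negative definite if its quadratic form is nonpositive on vectors with zero sum. If $A>0$ is negative definite, then $A^\theta$ is negative definite for $0<\theta\le1$, and $A^{-\theta}$ is positive definite for $\theta>0$ [13, Chapter 3].

Add energies $u$ and $u'$ to the values $\sigma_1=1$ and $\sigma_1=-1$. Regard $A=e^{yX_y}$ as a kernel in $(V_+,u)$ and $(V_-,u')$. At level $\beta$ it has the form $F(V_+,u)+F(V_-,u')$, which is negative definite. Approximate the coefficient $y$ in (2) by a step function. Passing to lower levels then consists of taking Gaussian averages and powers at most one. So $A$ is negative definite at every level.

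It follows that $-\partial_u\partial_{u'}A$ is positive definite. The kernel $\mathcal K_y$, taken at $u=u'=0$, is also positive definite, being a limit of products of negative powers of such kernels.

Let $\gamma$ be the distribution of $x_1$ under the reference law weighted by $\Theta\mathcal K_ye^{y(X_1^++X_1^-)/2}$. The lists are independent with the same law, and $X_1^\pm$ is the same function of $V_\pm$. Hence $\gamma$ has a nonnegative Fourier transform. Testing it against translates of a triangle function gives

$$\gamma(I)\le2\gamma([-\ell,\ell])\quad\text{for every interval }I\text{ of length }\ell.\tag{13}$$

By (7), $q_1^++q_1^-\ge1$. So the ratio of $e^{yX_y}$ to $e^{y(X_1^++X_1^-)/2}$ lies between $e^{y|x_1|/2}$ and $2e^{y|x_1|/2}$. Summing (13) over intervals proves (11).

For (12), define the reference expectation

$$\kappa(h)=y^{-1}\mathbb E_{\rm ref}\big[\Phi\mathcal K_y(-\partial_u\partial_{u'}A)(h/2,-h/2)\big].$$

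Since $A(u+t,u'+t)=e^{yt}A(u,u')$, the function $\kappa$ is positive definite. Direct differentiation gives

$$-\partial_u\partial_{u'}A=yA\,\big[p_1'-yp_1(1-p_1)\big](u-u'),$$

which is nonnegative by (5). Thus $\kappa(h)dh$ satisfies (13), and $\int_{-1}^1\kappa\le2\mathbb E[\Phi r_1]$. Integrating $-\partial_u\partial_{u'}A$ over $u,u'\le0$ yields

$$\mathbb E\big[\Phi(q_1^++q_1^--1)\big]=\int e^{-y|h|/2}\kappa(h)dh\le\frac Cy\,\mathbb E[\Phi r_1].$$

Finally, (7) implies

$$\tfrac12e^{-y|x_1|}\le\min_\pm q_1^\pm\le2v_1+(q_1^++q_1^--1),$$

and (12) follows. ∎

Two special cases of (11), the second for $M\ge1$, are

$$\operatorname{Av}e^{-3y|x_i|/4}\preceq C\rho_y,\qquad \operatorname{Av}e^{-My|x_i|}\succeq c\rho_y/M.\tag{14}$$

### 3.2 Adding a clause

**Lemma 4.** *Let $\pi$ be a random probability measure on $\{-1,1\}^N$, depending arbitrarily on the formula, such that $N^{-2}\sum_{i,j}\mathrm{Cov}_\pi(\sigma_i,\sigma_j)^2\to0$ in probability. Let $\pi_i$ and $\pi_a$ be its marginals on a variable and on a clause, and let $I_a=\sum_{i\in a}\mathrm{Ent}\,\pi_i-\mathrm{Ent}\,\pi_a$. Then*

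$$N^{-1}\sum_aI_a\preceq\operatorname{Av}\mathrm{Ent}\,\pi_i.$$

*Proof.* Fix $m$ and label each variable by a word in $\{-1,1\}^m$. Let $P$ be the empirical law of the labels, and $P_K$ the empirical law of the $K$-tuples of labels on the clauses. There are at most $e^{N\mathrm{Ent}P}$ labelings with a given $P$. The method of types and a union bound show that, with high probability, every labeling satisfies

$$\alpha\,\mathrm{KL}(P_K\|P^{\otimes K})\le\mathrm{Ent}\,P+o(1).\tag{15}$$

Apply this to the words formed by $m$ independent samples from $\pi$. By the covariance assumption, $P=\operatorname{Av}\pi_i^{\otimes m}+o(1)$. With high probability, therefore, every word $\xi$ has $P(\xi)\le2e^{-m\,e(\xi)}$, where $e(\xi)$ is the entropy of its letter frequencies.

Now average over the samples, and let $\operatorname{Av}_a$ denote the average over clauses. A mixture of $m$-fold product laws on a fixed alphabet has entropy at most $m$ times the mean one-letter entropy, plus $O(\log m)$. Hence the means of $\mathrm{Ent}\,P$ and $\mathrm{Ent}\,P_K$ are at most $m\operatorname{Av}\mathrm{Ent}\,\pi_i+O(\log m)$ and $m\operatorname{Av}_a\mathrm{Ent}\,\pi_a+O(\log m)$.

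The mean of $e(\xi_i)$ tends to $\mathrm{Ent}\,\pi_i$ as $m\to\infty$, uniformly in $\pi_i$. So the mean of the divergence in (15) is at least $m\operatorname{Av}_aI_a-o(m)$. Divide by $m$ and let $m\to\infty$. ∎

We also need a version for correlation coefficients. Let $W$ be any $\mathcal F_y$-measurable set of variables. Take a centered Gaussian vector with the covariance matrix of $\nu_y$. Let $\pi$ be the law of its signs on $W$, with all other coordinates equal to $1$.

The covariances of $\pi$ on $W$ are $\frac2\pi\arcsin\mathrm{corr}_{ij}$, where $\mathrm{corr}_{ij}$ is the correlation coefficient under $\nu_y$. The lower bound on $v_i$ shows that Lemma 4 applies. Pinsker's inequality then gives

$$\mathbb E\sum_a\ \sum_{i\ne j\in a\cap W}\mathrm{corr}_{ij}^2\le C\,\mathbb E|W|+o(N).\tag{16}$$

The next lemma shows that a clause does correlate its variables.

**Lemma 5.** *Let $V=bw$ be a fresh clause with first literal $b$, and let $Z_{st}=Z^{-V}(b=s,w=t)$. Put*

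$$b_0=\nu_y(b=0),\quad b_1=Z^{-b}(b=1),\quad w_0=Z^{-w}(w=0),\quad w_1=\nu_y(w=1).$$

*Up to $o(1)$,*

$$Z_{00}\le b_0w_0,\qquad Z_{01}\ge b_0w_1,\qquad Z_{11}\le b_1w_1,\qquad Z_{10}\ge e^yb_1w_0,$$

*and also $Z_{10}\ge\nu_y(b=1)\nu_y(w=0)$.*

*Proof.* Use (6) to compare $-bw$ with $-w$, $0$, $-b$, $1-b-w$ and $0$, respectively. Each of these functions is linear in $(b,w)$, so its weights factorize by Lemma 1. ∎

**Lemma 6.** *We have $\alpha y^2R_y\preceq Cg_y^{9/10}$.*

*Proof.* Since $\sum Z_{st}\le1$, Lemma 5 gives

$$|\mathrm{Cov}_{\nu_y^{-V}}(b,w)|\ge Z_{01}Z_{10}-Z_{00}Z_{11}\ge\frac y2\,\mathrm{Var}_{\nu_y}b\;\mathrm{Var}_{\nu_y}w-o(1).$$

The literals of $w$ are asymptotically independent. The average of $(\mathrm{Var}\,w)^2$ over $w$ is therefore at least $c\operatorname{Av}v_i^2-o(1)$.

Adding a clause multiplies (4) by at least $e^{-y}$. The Mecke formula with a weight $\Phi$, together with Pinsker's inequality, now gives

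$$N^{-1}\sum_aI_a\succeq c\,\alpha y^2(\operatorname{Av}v_i^2)^2$$

for $\pi=\nu_y$. On the other hand $\mathrm{Ent}\,\pi_i\le Cv_i^{3/4}$, and $\operatorname{Av}v_i^{3/4}\preceq C\rho_y$ by (7) and (14). Lemma 4 yields $(\alpha y^2\operatorname{Av}v_i^2)^2\preceq Cg_y$. Conclude by Hölder's inequality, $R_y\le(\operatorname{Av}v_i^2)^{1/5}(\operatorname{Av}v_i^{3/4})^{4/5}$. ∎

## 4 The Upper Bound

Let $G\le\alpha$ be the smallest constant such that $g_y\preceq G$ for almost every $y<y_*$. We shall prove

$$G\le C.\tag{17}$$

This implies the upper bound in (1). Indeed, for $y\in(y_*/2,y_*)$, subadditivity and concavity of the entropy give

$$\tilde S\le C\,\mathbb E\operatorname{Av}v_i^{3/4}\le C\,\mathbb E\rho_y+o(1)\le C(1+T^2)/\alpha+o(1).$$

### 4.1 Temperatures above the cost of a clause

Let $y<t\le y_*$. Add the field $h\sigma_i/2$, with $|h|\le1$, and mark the resulting quantities with $h$. Suppressing the index $i$, formula (5) reads

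$$p_y'(h)=yv_y^h+\int_y^t\mathbb E^h[v_s^h\mid\mathcal F_y]ds+\mathbb E^h\big[p_t'(h)-tv_t^h\mid\mathcal F_y\big].$$

The last integrand is nonnegative, and it vanishes if $t=\beta$. The field multiplies conditional densities on $\mathcal F_t$ by at most $e^t\le2$. Moreover $\int_{-1}^1v_s^hdh\le2v_s+r_s$. Integrating over $h$, using $y\le1/2$ and applying Gronwall's inequality, we get

$$\chi_y\le C\Big(yR_y+\int_y^t\mathbb E[R_s\mid\mathcal F_y]ds+\mathbb E[\chi_t\mid\mathcal F_y]\Big).$$

Lemma 6 gives $R_s\preceq CG^{9/10}/(\alpha s^2)$. Substituting into (12),

$$g_y\preceq CG^{9/10}+C\alpha\,\mathbb E[\chi_t\mid\mathcal F_y],\tag{18}$$

where the last term is absent if $t=\beta$. For $\beta\le1/2$ we obtain $G\le CG^{9/10}$, which proves (17).

### 4.2 Lower temperatures

Now let $\beta>1/2$. A variable may respond strongly to a unit field while having an extremely small variance. Lemma 6 does not detect such variables, so we need a separate argument.

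The *response* of a literal $b$ at level $t$ is $\nu_t(b)-\nu_t^{-b}(b)$. The responses of the two literals of $i$ add up to $r_i$.

**Lemma 7.** *For every $\eta\in(0,1/2)$ there is $G_0=G_0(\eta,K)$ with the following property. If $G\ge G_0$, then for almost every $t\in(1/4,1/2)$ the fraction $\omega$ of literals with response above $\eta$ satisfies $\omega\preceq\eta G/\alpha$.*

This lemma implies (17). By (7), $r_i\le Ce^{-t|x_i|}$. If $G\ge G_0$, then (14) gives

$$\chi_t\le2\omega+\operatorname{Av}\min\{r_i,2\eta\}\preceq C\eta^{1/4}G/\alpha.$$

Hence (18) yields $G\le CG^{9/10}+C\eta^{1/4}G$, and it suffices to choose $\eta$ small.

*Proof of Lemma 7.* In this proof constants may depend on $\eta$. Note that $\alpha\ge G$ is large, and that $\rho_t\preceq16G/\alpha$. Put $\omega_*=\eta G/\alpha$. Suppose, for a contradiction, that $\mathbb P(\omega\ge\omega_*)$ stays bounded away from zero along a subsequence. We may assume that the gap and the responses of a uniformly chosen variable converge in law. We choose all thresholds below to avoid the atoms of the limit.

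Fix $\eta'\in(\eta/2,\eta)$ and call a literal *responsive* if its response exceeds $\eta'$. By (7), its variable then has $|x|<B$ for a constant $B$. Call a literal *hard* if it is false at $\hat\sigma$ and its variable has $|x|>B'$. The constant $B'$ is chosen in Step 3.

*Step 1: the fraction of hard literals is $\succeq c$.* For large $\alpha$, a union bound gives $\min H\ge2^{-K-1}\alpha N$ with high probability. For a fresh clause $V=bw$, the Mecke formula then gives $\mathbb E[\Phi\,\nu_t^{-V}(V)]\ge c\,\mathbb E\Phi-o(1)$. By convexity and monotonicity,

$$\nu_t^{-V}(V)\le|Y_t(V)|\le|Y_t(w)|.$$

So with high probability a fraction at least $c_0>0$ of the monomials $w$ has $|Y_t(w)|\ge c_0$.

Let $J$ count such monomials in $V_+$, and fix an integer $m>(2B'+1)/c_0$. By (9), adding $m$ of them moves $x_1$ from $[-B',B']$ to the outside of this interval. The Mecke formula gives

$$\mathbb E[\Phi J^m;\,|x_1|>B']\ge c\,\alpha^m\,\mathbb E[\Phi;\,|x_1|\le B']-o(1).$$

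Lemma 2 gives $\mathbb E[\Phi J^{2m}]\le C\alpha^{2m}\mathbb E\Phi$. By Cauchy–Schwarz, $\mathbb E[\Phi;|x_1|>B']\ge c\,\mathbb E\Phi-o(1)$, as required.

*Step 2: responsive variables have many responsive neighbors, to any depth.* Set $d=\lfloor c_1G\rfloor$ and $D=C_1G$, with $c_1$ small and $C_1$ large. In the two definitions that concern a clause $a$, gaps and responses are computed after deleting $a$.

- A clause $a$ is *active at* $i\in a$ if another of its variables has $|x|\le B+2$.
- A variable is *$0$-good* if at most $D$ of its clauses are active at it.
- A clause $a$ is *$k$-suitable at* $i$ if one of its other literals is responsive, the remaining $K-2$ are hard, and the variable of the responsive literal is $k$-good away from $a$.
- A variable is *$(k+1)$-good* if it is $0$-good and each of its two literals occurs in at least $d$ clauses that are $k$-suitable at it.

"Away from $a$" means that $a$ is omitted from the counts. By induction, a $(k+1)$-good variable is $k$-good.

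These notions are stable under deleting the clauses of variable 1. To see this, explore a neighborhood of fixed radius around variable 1, or around a uniformly chosen variable. It has tight size and is a tree with high probability. Let $a$ be a clause in it and $j$ a child of $a$. By the Mecke formula, $j$ is a fresh variable for the formula without $a$. Lemma 1, with $f$ given by the clauses of variable 1, shows that the gap and responses of $j$ change by $o(1)$. No threshold is crossed, with high probability.

Let $\omega_k$ be the fraction of literals that are responsive and whose variable is $k$-good. We have just shown that $\omega_k$ is macroscopic. We have also shown that, with high probability, whether a clause is active or $k$-suitable at variable 1 is determined by its monomial, the cavity system and the path.

The active monomials have intensity $\preceq C\alpha\rho_t\preceq CG$. On $\{\omega_k\ge\omega_*/4\}$, Step 1 shows that the $k$-suitable monomials have intensity $\succeq cG$ in each list. Apply Lemma 2 with the additional factor $e^{-t|x_1|}$. For weights supported on this event, Poisson tail bounds give

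$$\mathbb E\big[\Phi e^{-t|x_1|};\ 1\text{ is not }(k+1)\text{-good}\big]\le Ce^{-cG}\,\mathbb E[\Phi\rho_t]+o(1).$$

For $0$-goodness the same bound holds without any restriction on the weight.

A responsive literal has $e^{-t|x|}\ge c$. Thus the responsive literals that fail to be good form a fraction $\preceq Ce^{-cG}G/\alpha$, which is at most $\omega_*/4$ for large $G$. By induction on $k$,

$$\mathbb P(\omega\ge\omega_*,\ \omega_k<\omega_*/2)\to0\quad\text{for every }k.\tag{19}$$

*Step 3: a suitable clause produces a covariance.* Let $a=bw$ be suitable at $i$, where $b$ is the literal of $i$, and let $b'$ be the responsive literal. Suppose that $\nu_t(b=0)\le1/2$ in the full formula. We claim that

$$|\mathrm{Cov}_{\nu_t}(b,b')|\ge c\,v_i-o(1),\tag{20}$$

except for $o(N)$ clauses in expectation.

By the Mecke formula we may apply Lemma 5 to the formula without $a$. In that formula, (7) gives $w_1\ge\eta'-Ke^{-tB'}\ge\eta/4$ when $B'$ is large. Rule (6) gives $Z^{-w}(w=1)\le Z^{-b'}(b'=1)$. Since $X_t[-w]\ge X_t[-b']$, it follows that

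$$\nu_t^{-w}(w=1)\le\nu_t^{-b'}(b'=1)\le1-\eta'.$$

Hence $w_0\ge e^{-t}\eta'$. So $\zeta=w_0/w_1$ is bounded above and below by constants independent of $B'$.

The probabilities of the two values of $b$ are bounded below in probability, so we may divide the inequalities of Lemma 5. In the full formula we obtain

$$\nu_t(w=0\mid b=1)-\nu_t(w=0\mid b=0)\ge\frac{e^t\zeta}{1+e^t\zeta}-\frac\zeta{1+\zeta}-o(1)\ge c-o(1).$$

Given $b=1$, the probability that some hard literal is true is at most $2Ke^{-t(B'-1)}$, by (7). Also $b'=0$ implies $w=0$. For $B'$ large we may therefore replace $w$ by $b'$ in the last display, at the price of halving $c$. This proves (20).

*Step 4: the contradiction.* Let $W_k$ consist of the variables with $|x_i|\le B+1$ that are $k$-good, or $k$-good away from one of their clauses. These sets decrease with $k$. Put

$$u_k=N^{-1}\mathbb E\sum_{i\in W_k}v_i.$$

By (19) and $v_i\ge\frac14e^{-\beta\deg i}$, the lower limit of $u_k$ is at least a positive number independent of $k$.

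For each $i\in W_{k+1}$, choose $d$ clauses that are $k$-suitable at $i$ and are satisfied by the less likely value of $\sigma_i$. For each of them, draw an arrow from $i$ to the variable $j$ of the responsive literal. Adding or deleting a clause changes a gap by at most one. Therefore $j\in W_k$, and the clause is active at $j$. So $j$ receives at most $K(D+1)$ arrows.

Apply (16) to $W_k\cap\{v_i>s\}$ and integrate over $s$. This gives

$$N^{-1}\mathbb E\sum_{i\to j}\mathrm{corr}_{ij}^2\min\{v_i,v_j\}\le Cu_k+o(1).$$

The bounds on the numbers of arrows give

$$N^{-1}\mathbb E\sum_{i\to j}\max\{v_i,v_j\}\le CGu_k.$$

Sum (20) over the arrows and use Cauchy–Schwarz:

$$c\,G\,u_{k+1}\le C\sqrt G\,u_k+o(1).$$

For large $G$ this says $u_{k+1}\le u_k/2+o(1)$ for every $k$, which contradicts the lower bound on $u_k$. ∎

## 5 The Lower Bound

We assume $T\le\sqrt\alpha$ and use (17) freely.

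### 5.1 From one level to the next

Let $M>1$ and $y'=My<y_*$. We first prove

$$g_{y'}\succeq c\,M\,g_y\exp(-CM^2g_y),\tag{21}$$

with constants independent of $M$.

By (9), $x_1(y')-x_1(y)=\Sigma_u+o(1)$ with $u=Y_{y'}-Y_y$. By (8), applied at both levels, the two sign vectors differ on a fraction $\preceq\rho_y+\rho_{y'}$ of the variables. Then (10) gives $\mu(|u|)\preceq C\alpha(\rho_y+\rho_{y'})$. Using (17),

$$y'^2\mu(|u|)\preceq C(M^2g_y+1).$$

Condition on the cavity system and on the path up to level $y'$. Apply Lemma 2, with $\lambda=2y'$, to the density (4) at level $y'$ multiplied by $e^{-y'|x_1(y)|}$. We obtain

$$\rho_{y'}\succeq c\,e^{-CM^2g_y}\operatorname{Av}e^{-y'|x_i(y)|}.$$

The second inequality in (14) now gives (21).

Fix $M$ so large that $cM\ge e$ in (21). If $CM^2g_y\le1$, the right side of (21) is at least $g_y$. Otherwise (17) bounds it below by a positive constant. Thus

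$$g_{y'}\succeq\min\{g_y,c\}.$$

At a level $y\le\alpha^{-1/2}$, Lemma 2 with $u=Y_y$ and (9) give $\rho_y\succeq c$ directly. Take $y\in(y_*/2,y_*)$, and let $k\ge0$ be the first integer with $yM^{-k}\le\alpha^{-1/2}$. This level is at least $\alpha^{-1/2}/(4M)$, so $g\succeq c$ there. Iterating upwards,

$$\rho_y\succeq c/(\alpha y^2)\ge c(1+T^2)/\alpha.\tag{22}$$

We keep this value of $y$ for the rest of the section.

### 5.2 Free variables

A small gap means that a variable can be flipped cheaply, possibly together with many others. It remains to find variables that can be flipped alone. Let $\Delta=V_-(\sigma)-V_+(\sigma)$. Entropy is at least the sum of the conditional entropies of each spin given all the others. Therefore

$$\tilde S\ge c\,\mathbb E e^{-\beta|\Delta|}-o(1).\tag{23}$$

**The case $\beta\le1/2$.** Condition on the cavity system, the whole path, and all spins except $\sigma_1$. By (9), $\Delta=x_1+\Sigma_u+o(1)$ with $u(w)=-w(\sigma)-Y_y(w)$. By (8), (10) and (17),

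$$\beta^2\mu(|u|)\preceq C\alpha\beta^2\rho_y\preceq C.$$

Apply Lemma 2, with $\lambda=2\beta$, to the density (3) summed over $\sigma_1$ and multiplied by $e^{-\beta|x_1|}$. Together with (14), this gives

$$\mathbb Ee^{-\beta|\Delta|}\ge c\,\mathbb Ee^{-\beta|x_1|}-o(1)\ge c\,\mathbb E\rho_y-o(1).$$

Now (22) and (23) prove the lower bound.

**The case $\beta>1/2$.** Here we use the fact that energies are integers. Let $\Psi(V)$ be the indicator of $\sum_{w\in V}s(w)\le\delta$, with $s$ as in (10) and $\delta$ a small constant.

By (14) and (17), $\mu(s^{3/4})\preceq C$. For a Poisson process of intensity $e\mu$, the probability that no point has $s>\theta$ is then at least $\exp(-C\theta^{-3/4})$. The sum of $s$ over the remaining points has mean at most $C\theta^{1/4}$. Choosing $\theta$ small shows that $\Psi=1$ with probability at least $c(\delta)>0$.

The stochastic domination in Lemma 2, followed by (22), gives

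$$\mathbb E\big[\Psi(V_+)\Psi(V_-)e^{-y|x_1|}\big]\ge c(\delta)/\alpha-o(1).$$

By (11) with $\ell=1/2$, the $\mathcal F_y$-measurable event

$$\mathcal E=\{\Psi(V_+)=\Psi(V_-)=1,\ |x_1|\le1/2\}$$

has probability at least $c(\delta)/\alpha-o(1)$.

Let $\hat\sigma$ be the sign vector of the cavity system. On $\mathcal E$, (9) and (10) show that the integer $V_-(\hat\sigma)-V_+(\hat\sigma)$ has absolute value at most $1/2+C\delta+o(1)$. For small $\delta$ it is therefore zero.

Let $A$ be the event that $w(\sigma)\ne w(\hat\sigma)$ for some $w$ in one of the two lists. By (6), $\nu_y(A)$ is at most the sum of the probabilities of $A$ with $\sigma_1$ pinned to $1$ and to $-1$. Each pinned measure is the cavity measure perturbed by $-V_+$ or $-V_-$. By Lemma 1, the marginal of $w$ under it is, up to $o(1)$, its marginal under the cavity measure $\nu_y$ or $\nu_y^{-w}$. So (7) gives $\nu_y(A)\le C\delta+o(1)$ on $\mathcal E$.

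Outside $A$ we have $\Delta=V_-(\hat\sigma)-V_+(\hat\sigma)$. Fixing $\delta$ small, we conclude that

$$\mathbb P(\Delta=0)\ge c/\alpha-o(1),$$

with $c$ independent of $\beta$. By (23), the lower bound holds in this case too.

Every sequence of values of $N$ has a subsequence along which these bounds hold. This completes the proof of the theorem. ∎

## 6 Conclusions

The entropy of a random formula with many clauses follows the law $T^2/\alpha$ for $1\le T\le\sqrt\alpha$, and it stays of order $1/\alpha$ at all lower temperatures. Both regimes come from one estimate: for $\alpha^{-1/2}\lesssim y<y_*$, a fraction of order $1/(\alpha y^2)$ of the variables has a gap of order $1/y$ or less. A larger fraction would create more correlations than a random formula can carry. A smaller fraction would fail to decrease with $y$ at the required rate.

Two questions remain open. We have not shown that $\alpha$ times the zero temperature entropy converges as $\alpha\to\infty$. Also, our lower bound counts assignments within $\delta N$ of the optimum, for every fixed $\delta>0$. For exactly optimal assignments we have proved only the upper bound.
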